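# Exactly Fitting Full-Rank Two-Layer ReLU Networks: The Exponent $k/2$ Is Conditionally Optimal, Even on $2d$ Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Given inputs $X\in\mathbb R^{d\times n}$ and a label matrix $A$ of rank $k$, we seek a network with $k$ hidden units such that $A=Uf(VX)$, where $f$ is the ReLU. Bakshi, Jayaram and Woodruff solve this problem in time $n^{O(k)}$ for arbitrary $X$. We determine, conditionally and up to an additive constant, how far their exponent can be lowered.

Let $\rho=\lfloor (k-1)/2\rfloor$. We give an algorithm whose running time is $2^{O(k)}(d+k)^{\rho}$ times a fixed polynomial. Our main result is a matching lower bound. Under the $\rho$-Orthogonal Vectors hypothesis, for every sufficiently large constant $k$, no algorithm runs in time $O(n^{\rho-\epsilon})$, *even when $X$ is i.i.d. Gaussian* with $n=\lceil\alpha d\rceil$ and $1<\alpha<3$. The labels are noiseless and realizable, but they are chosen after $X$. For arbitrary $X$, the same bound holds unless exhaustive search for Circuit-SAT can be improved exponentially, and the problem is W[P]-complete in $k$.

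Some restriction on $\alpha$ is needed. Once $n/d$ exceeds an absolute constant, the Gaussian case has a randomized fixed-parameter algorithm for all realizable labels, although it remains NP-hard when $k$ grows.

## 1 Introduction

Training a neural network is hard in the worst case, so provable algorithms assume something about the network or the data. Two common assumptions are that the weight matrices have full rank and that the inputs are Gaussian. This paper studies how much they help when the goal is to fit the data exactly.

A two-layer network with weights $U\in\mathbb R^{m\times k}$ and $V\in\mathbb R^{k\times d}$ labels the columns of $X\in\mathbb R^{d\times n}$ by $Uf(VX)$, where $f(x)=\max\{x,0\}$ acts entrywise. We call $A$ *realizable* if it has this form. In the **full-rank fitting problem** we receive $X$ and a realizable $A$ of rank $k$, and must find any $U,V$ of these dimensions with
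$$A=Uf(VX).$$

Bakshi, Jayaram and Woodruff [BJW19] showed that the rank condition matters. Without it, fitting is NP-hard for $k=2$. With it, the row span of $f(VX)$ is known, and enumerating the sign patterns in that span solves the problem in time $n^{O(k)}$ [BJW19, Theorems 1 and 2]. They also give a polynomial-time algorithm for Gaussian $X$, provided that the weights are fixed in advance and $n$ is a large polynomial in the dimensions and condition numbers.

These results leave open whether the exponent has to grow with $k$, and whether Gaussian inputs alone make fitting easy. We show that, under a fine-grained hypothesis, the exponent is $k/2\pm O(1)$. It has the same value for $2d$ Gaussian inputs as for worst-case inputs.

### 1.1 Our Contributions

Throughout, $\rho=\lfloor(k-1)/2\rfloor$ and $b$ is the bit length of the input. The degree of every $\mathrm{poly}(\cdot)$ is an absolute constant, as is $k_0$. Our main result is Theorem 3.

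**Worst Case Upper Bound.** We first lower the exponent to $\rho$ and replace the base $n$ by $d+k$.

**Theorem 1.** *Given $X$ and $A$ of rank $k$, one can decide whether $A$ is realizable, and find weights if it is, in deterministic time $2^{O(k)}(d+k)^{\rho}\,\mathrm{poly}(b)$.*

**Worst Case Lower Bound.** An exponent below $\rho$ would speed up satisfiability for general Boolean circuits.

**Theorem 2.** *Deciding whether a rank-$k$ matrix is realizable is W[P]-complete with parameter $k$. If full-rank fitting can be solved in time $O(n^{\rho-\epsilon})+\mathrm{poly}(b)$ for some fixed $k\ge k_0$ and $\epsilon>0$, then for some $\epsilon'>0$, satisfiability of circuits with $\nu$ inputs and size $s$ can be decided in time $2^{(1-\epsilon')\nu}s^{O(1)}$.*

**Gaussian Inputs.** We say that an algorithm *works on Gaussian inputs* if the following holds with probability at least $1/2$ over an i.i.d. $\mathcal N(0,1)$ matrix $X$: for every realizable $A$ of rank $k$, it finds weights with probability at least $2/3$.

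**Theorem 3.** *Fix $1<\alpha<3$, and consider algorithms that work on Gaussian inputs with $n=\lceil\alpha d\rceil$.*

1. *For every fixed $k\ge k_0$ and $\epsilon>0$, none runs in time $O(n^{\rho-\epsilon})$, unless the $\rho$-Orthogonal Vectors hypothesis is false.*
2. *None runs in time $\gamma(k)\,\mathrm{poly}(n)$ for a computable $\gamma$, unless every problem in W[1] has a randomized fixed-parameter algorithm.*

The hard instances are realized by matrices $U$ and $V$ that both have rank $k$. These weights depend on $X$, we do not bound their condition numbers, and $n$ is linear in $d$. The theorem is therefore consistent with the Gaussian algorithm of [BJW19]. All our lower bounds concern exact fitting with $k$ hidden units.

**Fixed-Parameter Tractability with More Samples.** Increasing the number of samples by a constant factor changes the complexity.

**Theorem 4.** *There is an absolute constant $\alpha_0$ such that, for $n\ge\alpha_0d$, an algorithm running in time $k^{O(k)}\mathrm{poly}(b)$ works on Gaussian inputs. The exceptional matrices $X$ have probability $2^{-\Omega(n)}$.*

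No polynomial number of samples makes the problem polynomial in $k$, unless NP has randomized polynomial-time algorithms. This follows from our last result.

**Theorem 5.** *Let $n\ge3d$, and suppose every $d$ columns of $X$ are independent. Given $X$ and a CNF formula with $\nu$ variables and $L\ge1$ clauses, where $\nu+L+3\le d$, one can compute in polynomial time a matrix $A$ of rank $k=\nu+2$ that is realizable if and only if the formula is satisfiable.*

We do not determine where between $3$ and $\alpha_0$ the Gaussian case becomes fixed-parameter tractable.

### 1.2 Related Work

**Exact training.** Arora et al. [ABMM18] train two-layer networks in time $n^{O(dk)}$. Fitting realizable data is NP-hard with two hidden units [BJW19, GKMR21]. With four units it is W[1]-hard in $d$ [FH23], whereas Theorem 1 makes the full-rank case fixed-parameter tractable in $d+k$. With two outputs and many units, training is $\exists\mathbb R$-complete [BHJ+23]. These hard instances all have fewer outputs than hidden units, so they do not address $\operatorname{rank}(A)=k$.

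For a single ReLU with nonzero loss, Froese, Hertrich and Niedermeier [FHN22] prove W[1]-hardness in $d$. Myrisiotis [Myr26] proves W[P]-completeness in the number of positive examples that may be missed, and gives an algorithm with that number in the exponent. This is the closest analogue of Theorems 1 and 2 that we know. All the reductions above choose the inputs $X$.

**Distributional assumptions.** Ge et al. [GKLW19] learn full-rank networks under nondegenerate symmetric distributions. Chen, Klivans and Meka [CKM21] give a fixed-parameter algorithm for approximately learning a fixed ReLU network from Gaussian samples. Lower bounds for Gaussian inputs are known under lattice assumptions when the labels are noisy or agnostic [DKR23, LZZ24]. Theorem 3 concerns a different model, with noiseless labels chosen after the sample, and it identifies the exponent.

**Borrowed ideas.** Linearizing the quadratic equations satisfied by a hidden unit appears in [GKLW19]. Monotone circuits are encoded in ReLU training in [GKMR21, Myr26]. Selecting an index with a parabola is standard, and is also used in [Myr26]. Our greedy step is matching pursuit [MZ93] with a fresh pool in each round, as in the encoder for sparse regression codes of [VST14]. Leverage scores are used to locate exceptional samples in [CWW19, Myr26].

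### 1.3 Our Techniques

**Where $k/2$ comes from.** The output of a hidden unit is a nonnegative vector $wA$. Only faces of the cone $\{w:wA\ge0\}$ are therefore relevant, and the Upper Bound Theorem bounds their number with exponent $\rho$. Conversely, two coordinates of $w$ suffice to choose one of $N$ options, so a single unit can make $\rho$ independent choices. We arrange that $k-1$ units are easy to find, while the rank condition forces the last one to make these choices.

**Computing with inputs we do not control.** The choices must be checked by linear dependencies among the inputs. For Gaussian $X$ these dependencies are random, and the reduction can only set labels. We first use the labels to remove all but $r$ dependencies, where $r$ is small. Each remaining sample then corresponds to a Gaussian vector in $\mathbb R^r$. The last unit exists when a target vector is a nonnegative combination of the samples on which the unit is zero.

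Next, we write a covering problem in a basis made of $r$ of these random vectors. For each set in the problem, we greedily assemble a group of samples whose cone nearly contains the vector encoding that set. Every sample in the group gets the same label. A group has $\Theta(r/\rho)$ members. This is enough for a very accurate approximation, yet the groups chosen by one unit span at most a tenth of the space. If an element is left uncovered, its basis vector is independent of those groups, and Gordon's theorem shows that the target is out of reach.

**More samples.** When $n/d$ is large, the row span of $X$ contains no nearly sparse vector. The samples on which a unit is inactive are then either numerous or of large total leverage, so we can guess them one at a time.

### 1.4 Roadmap

Section 2 gives the algorithm for arbitrary inputs. Section 3 develops the label constructions and proves Theorem 2. Section 4 proves Theorem 3, and Section 5 proves Theorems 4 and 5.

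### 1.5 Preliminaries

We write $x_j,a_j$ for the columns of $X,A$, and $X_S$ for the submatrix with columns in $S$. The vectors $w,v,u,z,t,\tau$ are rows, and $Ht$ abbreviates $Ht^T$. Vector inequalities are entrywise, and $\|\cdot\|$ is the Euclidean or spectral norm. Keeping $k$ independent rows of $A$, we assume $m=k$.

**Hypothesis.** An instance of *$\rho$-Cover* consists of $\rho$ lists, each of $N$ subsets of $[L]$. A *cover* is a choice of one set per list with union $[L]$. This is the $\rho$-Orthogonal Vectors problem, with each vector replaced by its set of zero coordinates. The *$\rho$-Orthogonal Vectors hypothesis* says that no randomized algorithm solves it in time $N^{\rho-\epsilon}L^{O(1)}$ for any $\epsilon>0$.

By splitting the variables into $\rho$ blocks [Wil05, PW10], the hypothesis holds unless CNF-SAT with $\nu$ variables and $L$ clauses of unbounded width has a randomized $2^{(1-\epsilon')\nu}L^{O(1)}$-time algorithm. We assume neither ETH nor bounded-width SETH. See [MIT26] for the recently reported refutation of ETH and a discussion of the unbounded-width hypothesis.

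**Precision.** Inputs are rational and running times count bit operations. Gaussian entries are rounded to $n^{c_0}$ binary places, for a large absolute constant $c_0$. The next lemma lets us analyze exact Gaussians instead.

**Lemma 1.** *Let $\mathcal E$ be defined by an existential formula of length $s$ over $(\mathbb R,+,\times,<)$. Rounding a standard Gaussian vector to $\beta$ binary places changes the probability that it lies in $\mathcal E$ by at most $2^{\mathrm{poly}(s)-\beta}$.*

*Proof.* A set defined by $s$ polynomial conditions of degree at most $s$ in $s$ variables has at most $2^{\mathrm{poly}(s)}$ connected components [BPR06]. Projection does not increase this number. Hence every axis-parallel line meets $\mathcal E$ in at most $2^{\mathrm{poly}(s)}$ intervals. Round one coordinate at a time. Membership changes only if that coordinate is within $2^{-\beta}$ of an endpoint. ∎

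**Gaussian matrices.** Let $G$ be an $s\times s'$ standard Gaussian matrix and let $\xi\ge0$. We use three known facts.

- **(G1)** $\Pr[\|G\|>\sqrt s+\sqrt{s'}+\xi]\le 2e^{-\xi^2/2}$. A fixed column has squared norm above $2s$ with probability at most $e^{-s/8}$ [Ver18].
- **(G2)** If $s=s'$, then $\Pr[\|G^{-1}\|>s]=O(s^{-1/2})$ [Ede88].
- **(G3)** Except with probability $e^{-\xi^2/2}$, every $\lambda\ge0$ satisfies $\|G\lambda\|\ge(\sqrt{s-1}-\sqrt{s'/2}-\xi)\|\lambda\|$.

Fact (G3) is Gordon's theorem [Gor88] applied to the unit vectors of the orthant, whose Gaussian width is at most $\sqrt{s'/2}$.

## 2 A Faster Exact Algorithm when $\operatorname{rank}(A)=k$

In this section we show that $O(k(d+k))$ samples account for all the nonlinearity of the problem, and we enumerate the faces of the cone that they define.

Call $(w,v)$ a *unit* if $wA=f(vX)$. Since $A$ has rank $k$, the matrix $U$ is invertible in any realization. Thus $A$ is realizable exactly when there are $k$ units whose vectors $w$ are independent. These vectors are the rows of $U^{-1}$.

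Put $\psi_j(w,v)=(wa_j)(wa_j-vx_j)$. Then $(w,v)$ is a unit if and only if
$$wA\ge0,\qquad wA\ge vX,\qquad \psi_j(w,v)=0\ \text{ for all }j. \tag{1}$$
For $Z,Z'\subseteq[n]$, define the polyhedral cone
$$\mathcal C(Z,Z')=\{(w,v):\ wA\ge0,\ \ wA\ge vX,\ \ wA_Z=0,\ \ wA_{Z'}=vX_{Z'}\}.$$

**Lemma 2.** *Given a list of such cones, each consisting of units, we can decide whether their union contains $k$ units with independent vectors $w$, and find them, in time $\mathrm{poly}(b)$ per cone.*

*Proof.* For each cone, linear programming identifies the inequalities that are tight on the whole cone and finds a relative interior point. The tight constraints define the linear span of the cone. Small steps from the interior point along a basis of this span give points of the cone that span it. Scan these points over all cones, keeping each one whose $w$ is independent of those already kept. ∎

> **Algorithm 1: FaceSearch$(X,A)$**
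>
> 1. Choose $J\subseteq[n]$ such that $\{\psi_j\}_{j\in J}$ is a basis for the span of all the polynomials $\psi_j$. Add at most $k$ indices so that $A_J$ has rank $k$.
> 2. List the sets $Z(w)=\{j\in J:wa_j=0\}$ that occur for $w\ne0$ with $wA_J\ge0$.
> 3. Apply Lemma 2 to the cones $\mathcal C(Z,J\setminus Z)$.

**Proof of Theorem 1.** On each cone in Step 3, $\psi_j$ vanishes for all $j\in J$, and hence for all $j\in[n]$. By (1), the cone consists of units. Conversely, a unit with $w\neq0$ lies in the cone for $Z=Z(w)$. So the algorithm is correct.

The polynomials $\psi_j$ involve at most $k(d+k)$ monomials, so $|J|\le M:=k(d+k+1)$. The sets in Step 2 correspond to the nonempty faces of the polytope $\{w:wA_J\ge0,\ wA_J\mathbf 1=1\}$. It has dimension at most $k-1$ and at most $M$ facets. By the Upper Bound Theorem [McM70], such a polytope has at most $2^k\sum_{i\le\rho}\binom Mi$ nonempty faces. This is $O(1)$ for $k\le2$. For $k\ge3$ we have $\rho\ge k/4$, so it is at most
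$$2^k(eM/\rho)^\rho=2^{O(k)}(d+k)^\rho .$$
To list the faces, start with the whole polytope. From each face found, impose each further equation $wa_j=0$ in turn, and compute the resulting zero set by linear programming. This takes polynomial time per face. ∎

## 3 W[P]-Completeness

We now develop two tools for designing labels, and apply them first to inputs of our own choosing.

### 3.1 Embedding a Complementarity System

Suppose the columns of $X_S$ are independent, and $z\in\mathbb R^d$ satisfies $zx_j=0$ exactly for $j\in S$. Put
$$P=\{j:zx_j>0\},\qquad F=\{j:zx_j<0\},\qquad \mathcal K=\{uX_S:\ uX_P=0\}.$$
Let $C,D\in\mathbb R^{k\times S}$, where $C$ has rank $k$.

**Definition 1.** A vector $w\in\mathbb R^k$ is *admissible*, with *witness* $t\in\mathbb R^S$, if
$$wC\ge0,\qquad t\ge0,\qquad \langle wC,t\rangle=0,\qquad t-wD\in\mathcal K .$$

The vectors $wC$ and $t$ will be the positive and negative parts of $vX_S$.

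**Lemma 3.** *Given these data and $\Gamma\ge0$, we can compute in polynomial time a matrix $A\in\mathbb R^{k\times n}$ with $A_S=C$ such that:*

*(a) If $(w,v)$ is a unit, then $w$ is admissible.*

*(b) If $w$ has a witness $t$ with $\|t\|_1\le\Gamma\|wC\|_1$, then there is a unit $(w,v)$ with $vX_S=wC-t$.*

*Proof.* Compute $Y$ with $YX_S=C-D$. Compute $R$ such that $yRX_S=y$ and $yRX_P=0$ for all $y\in\mathcal K$. Let $M_0$ be the sum of the absolute values of the entries of $C^\dagger YX$, $C^\dagger DRX$ and $\Gamma RX$, where $C^\dagger$ is a right inverse of $C$. Since $w=(wC)C^\dagger$, whenever $\|t\|_1\le\Gamma\|wC\|_1$ we have
$$|wYx_j|+|(wD-t)Rx_j|\le M_0\|wC\|_1\quad\text{for all }j. \tag{2}$$
Set $M=(M_0+1)/\min_{j\notin S}|zx_j|$ and $Y'=Y+M(C\mathbf 1)z$. Define
$$A_S=C,\qquad A_P=Y'X_P,\qquad A_F=0.$$
If $wC\ge0$, then $wY'=wY+M\|wC\|_1z$. If also $w\ne0$, then (2) gives $wA_P>0$.

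For (a), we may assume $w\neq0$. We have $wC=f(vX_S)\ge0$. Hence $wA_P>0$, which forces $vX_P=wY'X_P$. The vector $t=f(-vX_S)=wC-vX_S$ is nonnegative and orthogonal to $wC$. Finally, $t-wD=(wY'-v)X_S\in\mathcal K$.

For (b), take $v=wY'+(wD-t)R$. Then $vX_S=wC-t$, whose positive part is $wC$. Also $vX_P=wA_P\ge0$, and $vX_F\le0$ by (2). ∎

### 3.2 Selectors

Let $k\ge3$, and index the coordinates of $w$ by $0,\dots,k-1$. For $i\in[\rho]$ and $j\in[2N]$, put
$$Q_i(j)=w_0j^2+w_{2i-1}j+w_{2i}.$$
A *selector matrix* $C$ has columns of four kinds:

- *slack* columns, equal to $0$;
- for every $(i,j)$, one or more columns of *type $(i,j)$*, whose product with $w$ is $Q_i(j)$;
- one or more *neutral* columns, equal to $e_0$;
- one *spare* column, equal to $e_{k-1}$ if $k$ is even and to $e_0$ otherwise.

**Lemma 4.** *Let $C$ be a selector matrix, and define $D$ by $wD=w_0\tau$ for some $\tau\in\mathbb R^S$. Then $C$ has rank $k$, and the matrix $A$ of Lemma 3 satisfies the following.*

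*(a) In every realization of $A$, some row of $U^{-1}$ has $w_0>0$. Scaled to $w_0=1$, any such row is admissible. Each of its polynomials $Q_i$ has at most two roots in $[2N]$, at most one of them even.*

*(b) Let $j_1,\dots,j_\rho\in[2N]$. Suppose $t\ge0$ is supported on slack columns and columns of the types $(i,j_i)$, and is nonzero on some slack column. If $t-\tau\in\mathcal K$ and $\|t\|_1\le\Gamma$, then $A$ has a realization in which $U$ and $V$ have rank $k$.*

*Proof.* The neutral columns, the spare column and the types $(i,1),(i,2)$ span $\mathbb R^k$.

For (a), some row of $U^{-1}$ has $w_0\ne0$. Every row is admissible by Lemma 3(a), and a neutral column gives $w_0>0$. After scaling, $Q_i$ is a monic quadratic that is nonnegative on $[2N]$. It is negative between distinct roots, so two roots in $[2N]$ must be consecutive.

For (b), the vectors $e_1,\dots,e_{k-1}$ are admissible with witness $0$. Choose $w$ with $w_0=1$ and $Q_i(j)=(j-j_i)^2$, setting $w_{k-1}=0$ if $k$ is even. This $w$ has witness $t$, and $\|wC\|_1\ge1$. Lemma 3(b) now gives $k$ units with independent vectors $w$.

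The rows of $VX_S$ are $e_1C,\dots,e_{k-1}C$ and $wC-t$. The first $k-1$ are independent and vanish on the slack columns, while the last does not vanish there. So $V$ has rank $k$. ∎

### 3.3 Encoding a Circuit

**Proof of Theorem 2.** Consider a monotone circuit whose inputs form $\rho$ blocks of size $N$. We ask whether it accepts an assignment with one true input per block. Weighted monotone circuit satisfiability is W[P]-complete [ADF95], and it reduces to this question by replacing each input with the OR of $\rho$ copies.

Take a selector matrix with one column of each type and one neutral column. Identify input $a$ of block $i$ with the column of type $(i,2a)$. Give each gate $g$ a slack column, and consider the inequalities
$$t_g\le\sum_{g'\to g}t_{g'}\ \ (\text{OR gates}),\qquad t_g\le t_{g'}\ \text{ for each } g'\to g\ \ (\text{AND gates}),\qquad t_{\rm out}\ge w_0 .$$
One more slack column per inequality turns these into equations $Ht=w_0H\tau$. Here $\tau$ is $-1$ on the slack column of the last inequality and zero elsewhere. Let $d=|S|+1$, let $z=e_d$, and take $X=[X_S,X_P]$ with
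$$X_S=\begin{bmatrix}I\\0\end{bmatrix},\qquad X_P=\begin{bmatrix}H^T&0\\ \mathbf 1^T&1\end{bmatrix}.$$
Then $\mathcal K=\ker H$. Apply Lemma 4 with $\Gamma=|S|^2$.

If the circuit accepts an assignment of the required form, the truth values and the resulting slacks give a vector $t$ as in Lemma 4(b). Conversely, take $w$ from Lemma 4(a), with witness $t$. Set to true the inputs that correspond to even roots, of which there is at most one per block. By induction, $t_g>0$ implies that $g$ is true. So the circuit accepts, and by monotonicity it still accepts when the empty blocks are filled. This proves W[P]-hardness.

For membership in W[P], it suffices to verify in polynomial time a certificate of $O(k^2\log n)$ bits [FG06]. For $I\subseteq[n]$, let
$$S(I)=\{j:\ a_j\notin\operatorname{span}(a_i:i\in I)\},\qquad \mathcal C_I=\mathcal C\big([n]\setminus S(I),\,S(I)\big). \tag{3}$$
By (1), $\mathcal C_I$ consists of units. A unit with $w\neq0$ lies in $\mathcal C_I$ when $I$ indexes a basis of $\{a_j:wa_j=0\}$, and then $|I|<k$. The certificate is $k$ such sets, which we check with Lemma 2.

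Finally, take a general circuit with $\nu$ inputs and size $s$. Split its inputs into $\rho$ blocks, and introduce an indicator for each of the $N=2^{\lceil\nu/\rho\rceil}$ assignments to a block. Push negations to the inputs and write each literal as an OR of indicators. The construction above then has $n,d=O(s+\nu N)$.

Run the assumed algorithm for its allotted time. Read an assignment from the roots of the $Q_i$, which takes time nearly linear in the length of the output, and test it. We may assume $\epsilon\le1$. If $k_0$ is large enough to absorb the fixed polynomial overhead, the total time is $\tilde O(n^{\rho-\epsilon})=2^{(1-\epsilon/\rho)\nu}s^{O(1)}$. ∎

## 4 A Tight Lower Bound for Gaussian Input

In Section 3 we chose the matrix $H$. We now have to work with the one that the random inputs provide.

Fix $1<\alpha<3$, $k\ge3$ and an instance of $\rho$-Cover. Let $E_{i,2a}$ be the $a$-th set of list $i$, and let $E_{ij}=\emptyset$ for odd $j\in[2N]$. For a large absolute constant $c_1$, set
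$$g=\lceil c_1(\rho+L+\log N)\rceil,\qquad r=30\rho g,\qquad p=r^{1000\rho},\qquad \eta=r^{-2}.$$
Let $S$ consist of the first $r+1+2\rho Ngp$ indices. Then $|S|\le N(\rho+L+\log N)^{c\rho}$ for an absolute constant $c$. We assume that $n=\lceil\alpha d\rceil$ and
$$d\ \ge\ c_\alpha\,N(\rho+L+\log N)^{c\rho}, \tag{4}$$
where $c_\alpha$ is sufficiently large in terms of $\alpha$.

### 4.1 Reducing to Few Dependencies

**Lemma 5.** *There is a randomized polynomial-time procedure that succeeds with probability at least $0.99$ over $X$. On success it returns $z$ as in Section 3.1 and a matrix $H$ with $\ker H=\mathcal K$. Conditioned on success, $H^TH$ is distributed as the Gram matrix of $|S|$ independent standard Gaussian vectors in $\mathbb R^r$.*

*Proof.* Let $J=[d]\setminus S$, and define $z_1,z_2$ by
$$z_1X_S=z_2X_S=0,\qquad z_1X_J=(1,\dots,1),\qquad z_2X_J=(1,2,\dots,|J|).$$
The number $q$ of indices $j>d$ with $z_1x_j>0$ has the binomial distribution with parameters $n-d$ and $1/2$. We have $0<(\alpha-1)/2<1$ and $r\le|S|\le d/c_\alpha$. By Chebyshev's inequality, with probability at least $0.99$,
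$$q\ge r\qquad\text{and}\qquad n-d-q\le d-|S|.$$
This is the success event.

As $\theta$ runs from $-\infty$ to $\infty$, the number of positive entries of $(z_2+\theta z_1)X$ goes from $n-d-q$ to $d-|S|+q$. Almost surely the entries outside $S$ change sign at distinct values of $\theta$. So the count equals $d-|S|+r$ on some interval between consecutive sign changes, possibly unbounded. Choose $\theta$ inside the first such interval by a fixed rule, and set $z=z_2+\theta z_1$.

Now $|P|=d-|S|+r$, and almost surely every $d$ columns of $X$ are independent. Thus $\{u:uX_P=0\}$ has dimension $|S|-r$. The map $u\mapsto uX_S$ is injective on it, because $|P|+|S|\ge d$. Hence $\mathcal K$ has codimension $r$.

For an orthogonal matrix $O$, replacing $X_S$ by $X_SO$ preserves the law of $X$. It does not affect success, $z$ or $P$, and it replaces $\mathcal K$ by $\mathcal KO$. So, conditioned on success, $\mathcal K$ is a uniformly random subspace of codimension $r$.

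Let $\Pi$ be the orthogonal projector onto $\mathcal K^\perp$. Return $H=G\Pi$, where $G$ is a fresh $|S|\times|S|$ Gaussian matrix. Almost surely $\ker H=\mathcal K$. For the analysis, write $\Pi=\Omega^T\Omega$, where $\Omega$ is a uniformly random $r\times|S|$ matrix with orthonormal rows. Then
$$H^TH=\Omega^T\Sigma\,\Omega,\qquad \Sigma=(G\Omega^T)^T(G\Omega^T).$$
Here $\Sigma$ is an $r\times r$ Wishart matrix with $|S|$ degrees of freedom, independent of $\Omega$. The polar decomposition of an $r\times|S|$ Gaussian matrix is $\Sigma^{1/2}\Omega$ with this same joint law. ∎

The construction below uses $H$ only through inner products of its columns, and these also determine $\ker H$. We may therefore analyze it as if the columns of $H$ were independent standard Gaussian vectors in $\mathbb R^r$.

### 4.2 Choosing the Labels

> **Algorithm 2: GaussianLabels**
>
> 1. Compute $z$ and $H$ by Lemma 5.
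> 2. Make the first $r$ indices of $S$ slack, and write $B=[B_1,\dots,B_r]$ for their columns in $H$. Make the next index spare. Divide the rest into pools of size $p$, with $g$ pools for each pair $(i,j)$.
> 3. For each $(i,j)$, start with $y=c_{ij}:=-\sum_{\ell\in E_{ij}}B_\ell$. For each of its pools in turn:
>    - Pick the first column $h$ of $H$ in the pool that maximizes $\langle y,h\rangle$.
>    - Set $\theta_h=\max\{0,\langle y,h\rangle\}/\|h\|^2$, and replace $y$ by $y-\theta_hh$.
>
>    The $g$ picked indices form *group $(i,j)$* and receive type $(i,j)$. Call the final residual $y_{ij}$.
> 4. Make all unpicked pool indices neutral. This defines a selector matrix $C$.
> 5. Let $\tau$ be $-1$ on the first $L$ slack indices, $\eta$ on the other slack indices, and zero elsewhere. Let $\Gamma=r(2\rho+1)+2\sum_h\theta_h$.
> 6. Output the matrix $A$ of Lemma 4.

**Lemma 6.** *With probability at least $0.99$, every column of $H$ has norm at most $\sqrt{2r}$, we have $\|B^{-1}\|\le r$, and $\|y_{ij}\|\le r^{-6}$ for all $i,j$.*

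*Proof.* We have $\ln|S|=O(\log N+\rho\log r)$, which is at most $r/100$ for large $c_1$. The first two claims follow from (G1), (G2) and a union bound.

In each round, the pool is independent of the current residual $y$. For large $p$, a standard normal variable exceeds $\sqrt{\ln p}$ with probability at least $p^{-2/3}$. So the picked column satisfies $\langle y,h\rangle\ge\|y\|\sqrt{\ln p}$, except with probability $\exp(-p^{1/3})\le e^{-r}$. Take a union bound over the fewer than $|S|$ rounds. Each round then gives
$$\|y-\theta_hh\|^2=\|y\|^2-\frac{\langle y,h\rangle^2}{\|h\|^2}\le\Big(1-\frac{\ln p}{2r}\Big)\|y\|^2 .$$
Since $\|c_{ij}\|\le L\sqrt{2r}\le r^2$, we get $\|y_{ij}\|\le r^2p^{-g/(4r)}=r^{2-1000/120}\le r^{-6}$. ∎

**Lemma 7 (Completeness).** *On the event of Lemma 6, if a cover exists, then $A$ has a realization in which $U$ and $V$ have rank $k$.*

*Proof.* Let $E_{1j_1},\dots,E_{\rho j_\rho}$ be a cover. On each group $(i,j_i)$, set $t_h=2\theta_h$. On the slack indices, set
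$$t_{\rm slack}=\tau_{\rm slack}+2\sum_i\mathbf 1_{E_{ij_i}}+2B^{-1}\sum_iy_{ij_i}.$$
Set $t=0$ elsewhere. Group $(i,j)$ satisfies $\sum_h\theta_hh=c_{ij}-y_{ij}$, and $B\mathbf 1_{E_{ij}}=-c_{ij}$. Therefore
$$Ht=Bt_{\rm slack}+2\sum_i(c_{ij_i}-y_{ij_i})=B\tau_{\rm slack}=H\tau ,$$
so $t-\tau\in\mathcal K$.

The first two terms of $t_{\rm slack}$ sum to at least $1$ on $[L]$, because every element is covered. They sum to $\eta$ on the other slack indices. The third term has norm at most $2\rho\cdot r\cdot r^{-6}<\eta$. So every slack entry of $t$ lies in $(0,2\rho+1]$, and $\|t\|_1\le\Gamma$. Apply Lemma 4(b). ∎

The cone of a group contains many directions besides the intended one. The next lemma shows that they never help.

**Lemma 8 (Soundness).** *With probability at least $0.98$, every admissible $w$ with $w_0=1$ satisfies*
$$\bigcup_{(i,j):\,Q_i(j)=0}E_{ij}=[L].$$

*Proof.* Fix $\ell\in[L]$ and a collection $\mathcal G$ of at most $2\rho$ pairs $(i,j)$, none of which has $\ell\in E_{ij}$. Let $W$ be the span of the following columns of $H$: the groups in $\mathcal G$, the spare column, and $B_{\ell'}$ for $\ell'\in[L]\setminus\{\ell\}$. Then
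$$\dim W\le2\rho g+L\le r/10.$$

Group $(i,j)$ depends only on its own pools and on the columns $B_{\ell'}$ with $\ell'\in E_{ij}$. Hence $W$ is independent of $B_\ell,B_{L+1},\dots,B_r$. Write a bar for projection onto $W^\perp$. Given $W$, the vectors $\bar B_\ell,\bar B_{L+1},\dots,\bar B_r$ are at most $r$ independent standard Gaussians in dimension at least $0.9r$.

For large $r$ we have $\sqrt{0.9r-1}-\sqrt{r/2}-\sqrt r/5\ge1$. By (G3), except with probability $e^{-r/50}$,
$$\Big\|\lambda_\ell\bar B_\ell+\sum_{a>L}\lambda_a\bar B_a\Big\|\ge\|\lambda\|\qquad\text{for all }\lambda\ge0. \tag{5}$$
There are at most $L(2\rho N+1)^{2\rho}\le e^{r/100}$ choices of $(\ell,\mathcal G)$. So with probability at least $0.98$, (5) holds for all of them and the event of Lemma 6 occurs.

On this event, suppose $w$ is admissible with $w_0=1$ and witness $t$, and that some $\ell$ is uncovered. Take $\mathcal G=\{(i,j):Q_i(j)=0\}$, which has at most $2\rho$ members. Since $\langle wC,t\rangle=0$, the witness is supported on the slack indices, the spare index and the groups in $\mathcal G$. Projecting $Ht=H\tau$ onto $W^\perp$ gives
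$$(1+t_\ell)\bar B_\ell+\sum_{a>L}t_a\bar B_a=\eta\sum_{a>L}\bar B_a .$$
By (5), the left side has norm at least $1$. The right side has norm at most $\eta r\sqrt{2r}<1$, a contradiction. ∎

### 4.3 Completing the Analysis

**Proposition 1.** *Under (4), Algorithm 2 runs in time $\mathrm{poly}(n)$ on rounded Gaussians. With probability at least $0.9$, it outputs a rank-$k$ matrix $A$ with two properties. If a cover exists, then $A$ is realizable by matrices of rank $k$. In every realization, the even roots in Lemma 4(a) specify sets, at most one per list, whose union is $[L]$.*

*Proof.* For exact Gaussians, Lemmas 4–8 give the conclusion with probability at least $0.96$.

The algorithm performs $\mathrm{poly}(n)$ arithmetic operations and comparisons on $X$ and $G$. Introducing variables for the intermediate values, we can describe its run by an existential formula of length $\mathrm{poly}(n)$. The same is then true of each of these events:

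- the algorithm produces an output;
- the output has a realization by matrices of rank $k$;
- the output has a unit with $w_0=1$ whose roots leave an element uncovered.

By Lemma 1, rounding changes their probabilities negligibly.

On rational data, the algorithm consists of a constant number of stages of linear algebra together with the greedy steps. Each residual is obtained from $c_{ij}$ by applying at most $g$ projections, each determined by one column of $H$. So all bit lengths are $\mathrm{poly}(n)$. ∎

**Proof of Theorem 3.** Given an instance of $\rho$-Cover, take the least $d$ satisfying (4), sample $X$, and compute $A$. Run the assumed algorithm for its allotted time. Decode sets from its output as in Section 3.3, and accept if they cover $[L]$. We never accept wrongly. If a cover exists, we accept with probability at least $(1/2-1/10)\cdot2/3$, which repetition amplifies.

For part 1, assume $\epsilon\le1$, and take $k_0$ so large that the reduction runs in time $O(n^{\rho-1})$. The total time is
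$$\tilde O(n^{\rho-\epsilon})=N^{\rho-\epsilon}(L+\log N)^{O(1)},$$
where the last exponent depends only on $k$. This refutes the $\rho$-Orthogonal Vectors hypothesis.

For part 2, reduce from the W[1]-complete problem Multicolored $\kappa$-Clique. Use $\rho=\binom\kappa2$ lists, one for each pair of colors, indexed by the edges between those colors. For every two lists that share a color, every bit position of a vertex name, and every $\sigma\in\{0,1\}$, create an element. An edge of the first list covers it if its endpoint of the shared color has bit $\sigma$ in that position. An edge of the second list covers it if its endpoint has bit $1-\sigma$.

The two elements for a position are both covered exactly when the two bits agree. So covers correspond to cliques. Padding the lists with empty sets so that $N$ is at least the number of vertices, we have $L=O(\rho^2\log N)$. Since $(\log N)^{c\rho}\le\rho^{O(\rho)}N$, condition (4) can be met with $n\le\rho^{O(\rho)}N^2$. Taking $k=2\rho+1$ gives a randomized fixed-parameter algorithm for Multicolored Clique. ∎

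## 5 Gaussian Input with More Samples

The proof of Lemma 5 needs a halfspace that contains fewer than $d$ samples. When $n/d$ is large there is no such halfspace, and we now show that the problem becomes easier.

### 5.1 A Fixed-Parameter Tractable Algorithm

**Lemma 9.** *There are absolute constants $\alpha_0$ and $0<\delta<1$ such that, for $n\ge\alpha_0d$, with probability $1-2^{-\Omega(n)}$ every $u\ne0$ satisfies:*

*(a) $uX$ has at least $n/3$ positive entries;*

*(b) $\|uX_T\|\le\frac14\|uX_S\|$ whenever $|T|\le\delta n$ and $|S|\ge n/3$.*

*Proof.* Let $\|u\|=1$. Halfspaces and slabs have VC dimension $O(d)$. So for large $\alpha_0$, with probability $1-2^{-\Omega(n)}$, all their empirical frequencies are within $1/20$ of their probabilities [Ver18]. This gives (a). It also shows that at most $n/6$ samples have $|ux_j|\le1/10$, so $\|uX_S\|^2\ge n/600$.

By (G1) and a union bound over at most $(e/\delta)^{\delta n}$ sets, every $T$ with $|T|\le\delta n$ has
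$$\|X_T\|\le\sqrt d+\sqrt{\delta n}+\sqrt n/200\le\sqrt n/100,$$
provided $\delta$ is small and $\alpha_0$ is large. Since $1/100<1/(4\sqrt{600})$, this gives (b). The failure of (a) or (b) is an existential statement of length $\mathrm{poly}(n)$, so Lemma 1 handles rounding. ∎

The *leverage scores* of a subspace $\mathcal R$ are the diagonal entries of its orthogonal projector. They sum to $\dim\mathcal R$, and the $j$-th is at least $y_j^2/\|y\|^2$ for every nonzero $y\in\mathcal R$. Recall $S(I)$ and $\mathcal C_I$ from (3).

> **Algorithm 3: LeverageTrial$(X,A)$**
>
> Start with $I=\emptyset$ and record $\mathcal C_I$. Repeat $k-1$ times:
>
> 1. Let $S=S(I)$. Let $\mathcal R$ be the projection of the row span of $A_S$ onto the orthogonal complement of the row span of $X_S$.
> 2. With probability $1/2$, or if $\mathcal R=0$, pick $j\in S$ uniformly. Otherwise pick $j$ in proportion to its leverage score in $\mathcal R$.
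> 3. Add $j$ to $I$ and record $\mathcal C_I$.

**Proof of Theorem 4.** Assume the event of Lemma 9, and fix one unit $(w,v)$ of a realization. Both $w$ and $v$ are nonzero. Suppose that at some stage $wA_I=0$ but $(w,v)\notin\mathcal C_I$. Then $wa_j=0$ outside $S=S(I)$, so $|S|\ge n/3$ by Lemma 9(a). Moreover, the vector
$$t=wA_S-vX_S=f(-vX_S)$$
is nonzero. Let $T$ be its support. We claim that the next index lies in $T$ with probability at least $\delta/(4k)$.

If $|T|>\delta n$, the uniform choice suffices. Otherwise, let $y$ be the projection of $t$ onto the row span of $X_S$. By Lemma 9(b),
$$\|y\|^2=\langle t,y\rangle\le\|t\|\,\|y_T\|\le\tfrac14\|t\|\,\|y\|.$$
So $t'=t-y$ lies in $\mathcal R$ and satisfies $\|t'_T\|\ge\frac34\|t\|\ge\frac34\|t'\|>0$. The leverage scores in $T$ therefore sum to at least $9/16$, out of a total of at most $k$. This proves the claim.

Adding an index of $T$ preserves $wA_I=0$ and increases the rank of $A_I$. This can happen at most $k-1$ times. So a trial records a cone containing $(w,v)$ with probability at least $(\delta/(4k))^{k-1}$. After $k^{O(k)}$ independent trials, with probability at least $2/3$, each of the $k$ units lies in a recorded cone. Lemma 2 then finds weights. ∎

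### 5.2 NP-Hardness for Unbounded $k$

**Proof of Theorem 5.** Let $S$ be the first $d-1$ indices, and let $z\neq0$ satisfy $zX_S=0$. No other sample is orthogonal to $z$. Choose the sign of $z$ so that $|P|\ge(n-d+1)/2\ge d$. Then $\mathcal K=\{0\}$, so the only possible witness for $w$ is $wD$.

Write $w=(w_0,w_1,\dots,w_\nu,w_*)$. Give the positive literal of variable $i$ the value $w_i$, and its negation the value $w_*-w_i$. Choose the columns of $C$ and $D$ so that the pairs of corresponding entries of $wC$ and $wD$ are:

- $(w_i,\ w_*-w_i)$ for each variable $i$;
- $(\sigma-w_0,\ 0)$ for each clause, where $\sigma$ is the sum of the values of its literals;
- $(w_0,0)$ and $(w_*,0)$;
- $(0,0)$ for the unused indices of $S$.

The matrix $C$ has rank $k$. Apply Lemma 3 with $\Gamma=\nu$. Every admissible $w$ satisfies $\|wD\|_1\le\nu w_*\le\Gamma\|wC\|_1$. Hence $A$ is realizable exactly when the admissible vectors span $\mathbb R^k$.

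The vectors $e_*$ and $e_*+e_i$, for $i\in[\nu]$, are admissible and span the hyperplane $w_0=0$. In any admissible vector, at most one literal of each variable has positive value. If $w_0\neq0$, then $w_0>0$ and every clause contains a literal of positive value, so the formula is satisfiable. Conversely, a satisfying $0/1$ assignment together with $w_0=w_*=1$ is admissible. ∎
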